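# A SHORT CONVERGENCE PROOF FOR REGULARIZED STATE-CONSTRAINED BOUNDARY CONTROL OF THE PLANAR STATIONARY NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dirichlet boundary control of the stationary Navier-Stokes equations with pointwise state constraints is considered in a bounded regular planar domain. De los Reyes and Yousept proved that a local solution satisfying a viscosity condition and a quadratic growth condition is a strong limit of local solutions of the Moreau-Yosida regularized problems. They proved the same for a Lavrentiev regularization, assuming a linearized Slater condition, a bounded linear source operator with dense range and a coupling of the parameters. A short proof of both statements is given under the same or weaker hypotheses. It rests on one inequality: quadratic growth passes from the feasible controls to the penalized functional on a whole ball, up to an error that vanishes uniformly. Both statements follow by inserting a minimizer into this inequality.

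*Key words and phrases.* Navier-Stokes equations, Dirichlet control, state constraints, quadratic growth, Moreau-Yosida regularization, Lavrentiev regularization.

## 1. INTRODUCTION

Pointwise bounds on the velocity are a natural way to suppress recirculation in a controlled flow. Their Lagrange multipliers are in general only measures, so the bounds are usually regularized before a Newton type method is applied. The control problem is nonconvex, and such methods find local solutions. One therefore wants to know whether a given local solution can be reached through local solutions of the regularized problems.

Two regularizations are common. The Moreau-Yosida approach of Ito and Kunisch [7] penalizes the violation of the bounds; see [4] for the Navier-Stokes equations. The Lavrentiev approach of Meyer, Rösch and Tröltzsch [12] replaces the bounds by mixed control-state constraints. Tröltzsch and Yousept [14, 15] adapted it to boundary control by means of a source representation.

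For Dirichlet control of the planar Navier-Stokes equations, the approximation of local solutions is the main result of De los Reyes and Yousept [5]. It consists of Theorem 3.3 there for the first regularization and Theorem 4.2 for the second. Following Casas and Tröltzsch [3], they minimize the regularized functional over a ball around the given control. The growth condition does not apply to these minimizers, which may be infeasible. For each regularization they therefore bound the states by a nonlinear a priori estimate, extract a weak limit, prove that it is feasible, identify it, and recover strong convergence from convergence of norms. The Lavrentiev case also needs a quantitative construction of feasible controls.

Other ways around the infeasibility are known in related settings. In [9, 11] the growth condition is applied to auxiliary feasible controls. This gives rates, but uses a Slater condition, which [5, Theorem 3.3] does not assume. In finite dimensions, quadratic growth is carried over to an exact penalty in [1, Lemma 2.1], under additional regularity assumptions. One can also add the squared distance to the given solution to the objective, as in the proof of [8, Theorem 5.3], but this changes the regularized problem.

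In this article we keep the localization of [3] and *subtract* the squared distance. Let $j$ be the reduced cost, $d$ the $\mathbf L^2$-violation of the bounds, $u^*$ the given control and $\sigma$ its growth constant. If $\sigma$ is taken no larger than the Tikhonov parameter, then $j-\frac\sigma2\|\cdot-u^*\|^2$ is still weakly lower semicontinuous. The argument of Dini's theorem then gives

$$
j(u^*)+\frac\sigma2\|u-u^*\|^2\le j(u)+\frac\gamma2\,d(u)^2+\omega(\gamma),\qquad \lim_{\gamma\to\infty}\omega(\gamma)=0,
$$

for all $u$ in the ball, feasible or not. Up to $\omega(\gamma)$, the right-hand side is the Moreau-Yosida functional, and for a suitable $\gamma$ the Lavrentiev functional dominates it. So norm convergence for both methods is read off from one inequality. No weak limit of regularized local solutions is examined and no nonlinear a priori estimate is needed. The feasible controls come from the fact that a dense set meets every nonempty open set.

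We use no result of [5]. Apart from textbook functional analysis and Sobolev embeddings, the only input is the regularity of the linear Stokes system. Convergence rates and optimality systems are not discussed.

Section 2 fixes the setting and constructs the control-to-state mapping. Section 3 contains the inequality above and the Moreau-Yosida result, followed by an independent complement on global solutions. Section 4 treats the Lavrentiev regularization.

## 2. PROBLEM STATEMENT

Let $\Omega\subset\mathbb R^2$ be a bounded regular domain, by which we mean that its boundary $\Gamma$ is of class $C^2$. Let $\Gamma_1\subset\Gamma$ be open and let $\vec n$ be the outer normal. Bold letters denote spaces of vector fields, and $(\cdot,\cdot)$, $\|\cdot\|$ without index refer to $\mathbf L^2(\Omega)$. The controls belong to the separable Hilbert space

$$
\mathcal U=\Big\{u\in\mathbf H^1_0(\Gamma_1):\int_{\Gamma_1}u\cdot\vec n\,d\Gamma=0\Big\},
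$$

and $\mathcal B:\mathcal U\to\mathbf H^1(\Gamma)$ is extension by zero. The data are $\alpha,\nu>0$, fields $f,z_d\in\mathbf L^2(\Omega)$, a field $g\in\mathbf H^1(\Gamma)$ with $\int_\Gamma g\cdot\vec n\,d\Gamma=0$, and bounds $a,b\in\mathbf C(\overline\Omega)$ with $a<b$. Inequalities between vectors are componentwise. We study

$$
(2.1)\qquad
\begin{cases}
\min\ J(y,u):=\frac12\|y-z_d\|^2+\frac\alpha2\|u\|_{\mathcal U}^2\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f,\quad \operatorname{div}y=0\quad\text{in }\Omega,\\
y|_\Gamma=g+\mathcal Bu,\\
y\in K:=\{z\in\mathbf L^2(\Omega):a\le z\le b\text{ a.e.}\}.
\end{cases}
$$

Let $\mathbf H^s_{\rm div}$ be the space of divergence-free fields in $\mathbf H^s(\Omega)$. Put $Y=\mathbf H^{3/2}_{\rm div}$ and $V=\mathbf H^1_{\rm div}\cap\mathbf H^1_0(\Omega)$. The space $Y$ embeds continuously in $\mathbf C(\overline\Omega)$ and compactly in $\mathbf H^1_{\rm div}$. The trilinear form $c(z,y,w)=\int_\Omega (z\cdot\nabla)y\cdot w\,dx$ is bounded on $\mathbf H^1_{\rm div}$, and integration by parts gives

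$$
(2.2)\qquad c(z,y,w)=-c(z,w,y),\qquad c(z,w,w)=0\qquad\text{for }y,z\in\mathbf H^1_{\rm div},\ w\in V.
$$

The viscosity condition will be expressed through the continuous seminorm

$$
\mathcal M(y)=\sup_{0\ne w\in V}\frac{|c(w,y,w)|}{\|\nabla w\|^2},\qquad y\in \mathbf H^1_{\rm div}.
$$

A *state* for $u\in\mathcal U$ is any $y\in\mathbf H^1_{\rm div}$ such that

$$
(2.3)\qquad \nu(\nabla y,\nabla w)+c(y,y,w)=(f,w)\quad\forall w\in V,\qquad y|_\Gamma=g+\mathcal Bu .
$$

States need not be unique. We write $\mathcal T$ for the set of pairs $(y,u)$ satisfying (2.3), and $U_{ad}=\{(y,u)\in\mathcal T:y\in K\}$.

We need the following classical linear result.

**Theorem 2.1** (Stokes regularity). *Let $F\in\mathbf L^{3/2}(\Omega)$ and let $\xi\in\mathbf H^1(\Gamma)$ satisfy $\int_\Gamma\xi\cdot\vec n\,d\Gamma=0$. There is exactly one $z=G(F,\xi)\in\mathbf H^1_{\rm div}$ with $z|_\Gamma=\xi$ and $\nu(\nabla z,\nabla w)=\int_\Omega F\cdot w\,dx$ for all $w\in V$. It belongs to $Y$, and*

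$$
\|G(F,\xi)\|_Y\le C\big(\|F\|_{\mathbf L^{3/2}(\Omega)}+\|\xi\|_{\mathbf H^1(\Gamma)}\big).
$$

*Proof.* Unique solvability and the estimates in Sobolev spaces of integer order are in [13, Ch. I, Theorem 2.4 and Proposition 2.3]. For $\xi=0$ they bound $z$ in $\mathbf W^{2,3/2}(\Omega)\hookrightarrow\mathbf H^{3/2}(\Omega)$. For $F=0$, interpolate between the bounds $\mathbf H^{1/2}(\Gamma)\to\mathbf H^1(\Omega)$ and $\mathbf H^{3/2}(\Gamma)\to\mathbf H^2(\Omega)$. To remove the flux condition before interpolating, compose with the projection $\xi\mapsto\xi-\frac{x}{2|\Omega|}\int_\Gamma\xi\cdot\vec n\,d\Gamma$. $\square$

Define $Q(y,z)=G((y\cdot\nabla)z,0)$ for $y,z\in\mathbf H^1_{\rm div}$. By Hölder's inequality and $\mathbf H^1(\Omega)\hookrightarrow\mathbf L^6(\Omega)$, this bilinear map takes values in $Y\cap V$ and

$$
(2.4)\qquad \|Q(y,z)\|_Y\le C\|y\|_{\mathbf H^1(\Omega)}\|z\|_{\mathbf H^1(\Omega)}.
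$$

As is standard (cf. [6, Ch. IV]), we rewrite (2.3) in the equivalent form

$$
(2.5)\qquad y+Q(y,y)=G(f,g+\mathcal Bu).
$$

In particular, every state lies in $Y$. Moreover, $\mathcal T$ is weakly sequentially closed in $Y\times\mathcal U$. Indeed, weak convergence in $Y$ implies strong convergence in $\mathbf H^1(\Omega)$, so (2.4) allows passage to the limit in (2.5).

**Lemma 2.1.** *Let $(y^*,u^*)\in\mathcal T$ and $\nu>\mathcal M(y^*)$. For all sufficiently small $r>0$, the following holds on the ball $D=\{u\in\mathcal U:\|u-u^*\|_{\mathcal U}\le r\}$.*

(i) *Every $u\in D$ has exactly one state $S(u)$, and $S:D\to Y$ is continuously differentiable.*

(ii) *If $u_n\rightharpoonup u$ in $D$, then $S(u_n)\to S(u)$ in $\mathbf L^2(\Omega)$.*

*Proof.* For $y,z,w\in Y$ with $\nu>\mathcal M(y)$ we have

$$
(2.6)\qquad w+Q(w,y)+Q(z,w)=0\quad\Longrightarrow\quad w=0 .
$$

Indeed, such a $w$ lies in $V$. Testing with it and using (2.2) gives $0=\nu\|\nabla w\|^2+c(w,y,w)\ge(\nu-\mathcal M(y))\|\nabla w\|^2$.

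The derivative of the left-hand side of (2.5) at $y^*$ is $w\mapsto w+Q(w,y^*)+Q(y^*,w)$. It is a compact perturbation of the identity of $Y$ by (2.4), and injective by (2.6). By the Fredholm alternative it is an isomorphism. The implicit function theorem gives a $C^1$ branch of states $S(u)$ near $u^*$, with $S(u^*)=y^*$. For small $r$, continuity ensures that $S(D)$ is bounded in $Y$ and that $\nu>\mathcal M(S(u))$ on $D$.

Let $z$ be any state for $u\in D$ and put $y=S(u)$. Subtracting the two equations (2.5) shows that $w=z-y$ solves the equation in (2.6). Hence $z=y$, which proves (i).

In (ii), the sequence $S(u_n)$ is bounded in $Y$. Each of its weak subsequential limits is a state for $u$, and so equals $S(u)$. Thus $S(u_n)\to S(u)$ weakly in $Y$ and strongly in $\mathbf L^2(\Omega)$. $\square$

## 3. MOREAU-YOSIDA REGULARIZATION

For $\gamma>0$ the penalized problem is

$$
(\mathcal P_\gamma)\qquad \min_{(y,u)\in\mathcal T}\ J_\gamma(y,u):=J(y,u)+\frac\gamma2\|\max(0,y-b)\|^2+\frac\gamma2\|\min(0,y-a)\|^2 .
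$$

The $\mathbf L^2$-projection onto $K$ is pointwise truncation, so the penalty equals $\frac\gamma2\operatorname{dist}(y,K)^2$.

**Definition 3.1.** A feasible pair $(\bar y,\bar u)$ of (2.1) or of $(\mathcal P_\gamma)$ is a *local solution* if it minimizes the corresponding functional among all feasible pairs $(y,u)$ with $u$ in some $\mathcal U$-neighborhood of $\bar u$.

### 3.1. Growth of the penalized functional

The hypothesis on the solution to be approximated is that of [5, Assumption 3.1].

**Assumption 3.1.** *The pair $(y^*,u^*)\in U_{ad}$ satisfies $\nu>\mathcal M(y^*)$, and there are $\sigma,\rho>0$ such that*

$$
(3.1)\qquad J(y^*,u^*)+\frac\sigma2\|u-u^*\|_{\mathcal U}^2\le J(y,u)\qquad\text{for all }(y,u)\in U_{ad}\text{ with }\|u-u^*\|_{\mathcal U}\le\rho .
$$

Decreasing $\sigma$ preserves (3.1), so we take $\sigma\le\alpha$. We fix a ball $D$ as in Lemma 2.1 with $r\le\rho$, and set

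$$
j(u)=J(S(u),u),\qquad d(u)=\operatorname{dist}(S(u),K),\qquad j^*=j(u^*).
$$

In its weak topology $D$ is compact and metrizable. By Lemma 2.1(ii), $d$ is weakly continuous and $j$ is weakly lower semicontinuous on $D$.

The next lemma is the central step.

**Lemma 3.1.** *Under Assumption 3.1 there are numbers $\omega(\gamma)\ge0$, tending to zero as $\gamma\to\infty$, such that*

$$
(3.2)\qquad j^*+\frac\sigma2\|u-u^*\|_{\mathcal U}^2\le j(u)+\frac\gamma2d(u)^2+\omega(\gamma)\qquad\text{for all }u\in D,\ \gamma>0 .
$$

*Proof.* Let $\psi(u)=j(u)-j^*-\frac\sigma2\|u-u^*\|^2_{\mathcal U}$. Expanding the square gives

$$
\psi(u)=\frac12\|S(u)-z_d\|^2+\frac{\alpha-\sigma}2\|u\|_{\mathcal U}^2+\sigma(u,u^*)_{\mathcal U}+\text{const}.
$$

Since $\sigma\le\alpha$, the function $\psi$ is weakly lower semicontinuous on $D$. It is bounded below, and $\psi(u^*)=d(u^*)=0$. Hence $\omega(\gamma):=-\inf_D\big(\psi+\frac\gamma2d^2\big)$ is finite, nonnegative and satisfies (3.2).

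Given $\eta>0$, the sets

$$
C_\gamma=\Big\{u\in D:\psi(u)+\frac\gamma2d(u)^2\le-\eta\Big\}
$$

are weakly compact and shrink as $\gamma$ grows. A point common to all of them would have $d(u)=0$ and $\psi(u)<0$, contrary to (3.1). So $C_\gamma$ is empty for all large $\gamma$, and then $\omega(\gamma)\le\eta$. $\square$

**Remark 3.1.** The nested sets are those in the usual proof of Dini's theorem. The use of the Tikhonov term resembles that of Legendre forms in second order optimality conditions; see [2].

### 3.2. Convergence analysis

We can now prove [5, Theorem 3.3].

**Theorem 3.1.** *Let $(y^*,u^*)$ satisfy Assumption 3.1. For all sufficiently large $\gamma$ there are local solutions $(y_\gamma,u_\gamma)$ of $(\mathcal P_\gamma)$ such that $(y_\gamma,u_\gamma)\to(y^*,u^*)$ strongly in $\mathbf H^{3/2}_{\rm div}\times\mathcal U$ as $\gamma\to\infty$.*

*Proof.* The weakly lower semicontinuous function $j+\frac\gamma2d^2$ has a minimizer $u_\gamma$ on $D$. Its minimum is at most $j^*$, its value at $u^*$. Thus (3.2) gives

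$$
\frac\sigma2\|u_\gamma-u^*\|^2_{\mathcal U}\le\omega(\gamma)\to0,
$$

and $y_\gamma:=S(u_\gamma)\to y^*$ in $Y$ by continuity. For large $\gamma$, the ball $D$ is a neighborhood of $u_\gamma$. Every $(y,u)\in\mathcal T$ with $u\in D$ has $y=S(u)$, so $(y_\gamma,u_\gamma)$ is a local solution. $\square$

### 3.3. Global solutions

This subsection is not used elsewhere. It recovers the companion result [5, Theorem 3.2] without the conditions $\nu>\mathcal M(\cdot)$ imposed there. It also supplies solutions of $(\mathcal P_\gamma)$ for the small values of $\gamma$ not covered by Theorem 3.1. The passage to the limit is the standard one, as in [5]; the gain comes from estimate (3.3) and from (2.5).

**Theorem 3.2.** *Let $U_{ad}\neq\emptyset$. Then $(\mathcal P_\gamma)$ has global solutions for every $\gamma>0$, and they are bounded in $Y\times\mathcal U$ uniformly in $\gamma$. If $\gamma_n\to\infty$ and global solutions $(y_n,u_n)$ of $(\mathcal P_{\gamma_n})$ converge weakly in $Y\times\mathcal U$, then they converge strongly, and the limit is a global solution of (2.1).*

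*Proof.* For $(y,u)\in\mathcal T$ put $e=G(0,g+\mathcal Bu)$ and $w=y-e\in V$. By (2.3) and (2.2),

$$
(3.3)\qquad \nu\|\nabla w\|^2=(f,w)+c(y,w,e)\le C\big(\|f\|+\|y\|\,\|e\|_{\mathbf L^\infty(\Omega)}\big)\|\nabla w\| .
$$

A bound on $J(y,u)$ bounds $\|y\|$, $\|u\|_{\mathcal U}$ and $\|e\|_Y$. It therefore bounds $y$ in $\mathbf H^1(\Omega)$ by (3.3), and in $Y$ by (2.4) and (2.5). Since $\mathcal T$ is weakly sequentially closed, $J_\gamma$ attains its minimum on $\mathcal T$. The minimum is at most $m:=\inf_{U_{ad}}J$, which gives the uniform bound.

Let $(y_n,u_n)\rightharpoonup(y,u)$. Then $y_n\to y$ in $\mathbf H^1(\Omega)$ and $\operatorname{dist}(y_n,K)^2\le2m/\gamma_n$, so $(y,u)\in U_{ad}$. From $J(y_n,u_n)\le m\le J(y,u)$ we get $\limsup\|u_n\|_{\mathcal U}\le\|u\|_{\mathcal U}$. Hence $u_n\to u$ strongly and $J(y,u)=m$. Finally, $y_n\to y$ in $Y$ by (2.4) and (2.5). $\square$

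## 4. SOURCE REPRESENTATION AND LAVRENTIEV REGULARIZATION

The control is now sought in the form $u=Tv$ with $v\in\mathbf L^2(\Omega)$. For $\varepsilon>0$ the regularized problem is

$$
(P_\varepsilon)\qquad
\begin{cases}
\min\ J(y,Tv)+\frac{\beta(\varepsilon)}2\|v\|^2\\
\text{subject to }\ (y,Tv)\in\mathcal T,\quad a\le\varepsilon v+y\le b\ \text{ a.e. in }\Omega .
\end{cases}
$$

Local solutions $(y,v)$ are understood as in Definition 3.1, with an $\mathbf L^2(\Omega)$-neighborhood of $v$.

**Assumption 4.1.** *The operator $T:\mathbf L^2(\Omega)\to\mathcal U$ is linear and bounded, with dense range. The parameter $\beta=\beta(\varepsilon)>0$ satisfies $\beta\to0$ and $\beta/\varepsilon^2\to\infty$ as $\varepsilon\downarrow0$.*

**Definition 4.1.** A pair $(y^*,u^*)$ as in Assumption 3.1 satisfies the *linearized Slater condition* if there are $h\in\mathcal U$ and $\delta>0$ with

$$
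(4.1)\qquad a+\delta\le y^*+S'(u^*)h\le b-\delta\quad\text{on }\overline\Omega .
$$

These hypotheses are implied by those of [5]. There, $\beta=\sigma_0\varepsilon^{1+\sigma_1}$ with $\sigma_0>0$ and $0\le\sigma_1<1$, and $h$ must have the form $Tv_0$ with $v_0\in\mathbf L^\infty(\Omega)$.

### 4.1. Feasible controls

We keep the notation of Section 3.1. The feasible set and the value of $(P_\varepsilon)$, localized to $D$, are

$$
A_\varepsilon=\{v\in\mathbf L^2(\Omega):Tv\in D,\ \varepsilon v+S(Tv)\in K\},\qquad
m_\varepsilon=\inf_{v\in A_\varepsilon}\Big(j(Tv)+\frac\beta2\|v\|^2\Big),
$$

where $\inf\emptyset=+\infty$.

**Lemma 4.1.** *Under Assumptions 3.1 and 4.1 and condition (4.1), we have $\limsup_{\varepsilon\downarrow0}m_\varepsilon\le j^*$. In particular, $A_\varepsilon\ne\emptyset$ for small $\varepsilon$.*

*Proof.* Let $\eta>0$. Since $S$ is continuous into $\mathbf C(\overline\Omega)$, the set

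$$
O=\{u\in\operatorname{int}D:\ j(u)<j^*+\eta,\ \ a<S(u)<b\text{ on }\overline\Omega\}
$$

is open in $\mathcal U$. It contains $u^*+th$ for small $t>0$. Indeed,

$$
S(u^*+th)=(1-t)y^*+t\big(y^*+S'(u^*)h\big)+o(t)\quad\text{in }\mathbf C(\overline\Omega),
$$

and the sum of the first two terms lies between $a+t\delta$ and $b-t\delta$.

The set $T(\mathbf L^\infty(\Omega))$ is dense in $\mathcal U$, so $Tv\in O$ for some $v\in\mathbf L^\infty(\Omega)$. For this fixed $v$, the field $S(Tv)$ keeps a positive distance from both bounds, while $\varepsilon v\to0$ uniformly. Thus $v\in A_\varepsilon$ for small $\varepsilon$. As $\beta\to0$, we obtain $\limsup m_\varepsilon\le j(Tv)<j^*+\eta$. $\square$

### 4.2. Convergence analysis

The following statement contains [5, Theorem 4.2].

**Theorem 4.1.** *Let $(y^*,u^*)$ satisfy Assumption 3.1 and the linearized Slater condition, and let Assumption 4.1 hold. For all sufficiently small $\varepsilon>0$ there are local solutions $(y_\varepsilon,v_\varepsilon)$ of $(P_\varepsilon)$ such that, as $\varepsilon\downarrow0$,*

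$$
Tv_\varepsilon\to u^*\ \text{ strongly in }\mathcal U,\qquad y_\varepsilon=S(Tv_\varepsilon)\to y^*\ \text{ strongly in }\mathbf H^{3/2}_{\rm div}.
$$

*Proof.* Let $\varepsilon$ be so small that $A_\varepsilon\ne\emptyset$. This set is weakly sequentially closed, by Lemma 2.1(ii) and because $D$ and $K$ are closed and convex. On it, the functional $j(Tv)+\frac\beta2\|v\|^2$ is coercive and weakly sequentially lower semicontinuous. Hence $m_\varepsilon$ is attained at some $v_\varepsilon\in A_\varepsilon$.

The constraint $\varepsilon v_\varepsilon+S(Tv_\varepsilon)\in K$ implies $d(Tv_\varepsilon)\le\varepsilon\|v_\varepsilon\|$. With $\gamma=\beta/\varepsilon^2$, it follows that

$$
(4.2)\qquad j(Tv_\varepsilon)+\frac\gamma2d(Tv_\varepsilon)^2\le j(Tv_\varepsilon)+\frac\beta2\|v_\varepsilon\|^2=m_\varepsilon .
$$

Inserting $u=Tv_\varepsilon$ into (3.2) therefore gives

$$
\frac\sigma2\|Tv_\varepsilon-u^*\|^2_{\mathcal U}\le m_\varepsilon-j^*+\omega(\beta/\varepsilon^2).
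$$

By Lemmas 4.1 and 3.1, the upper limit of the right-hand side is at most zero. So $Tv_\varepsilon\to u^*$ in $\mathcal U$, and $y_\varepsilon:=S(Tv_\varepsilon)\to y^*$ in $Y$.

For small $\varepsilon$, the set $T^{-1}(D)$ is thus a neighborhood of $v_\varepsilon$. Every feasible pair $(y,v)$ of $(P_\varepsilon)$ with $v$ in this neighborhood has $y=S(Tv)$, and hence $v\in A_\varepsilon$. Therefore $(y_\varepsilon,v_\varepsilon)$ is a local solution. $\square$

**Remark 4.1.** Inequality (4.2) is a one-sided analogue of the equivalence between virtual control and Moreau-Yosida regularization used by Krumbiegel, Neitzel and Rösch [10]. The ingredients of Lemma 4.1, a step in the Slater direction and a density argument, are those of [5, Lemma 4.1]. There the two approximations are made simultaneously and their errors have to be balanced. Making them one after the other removes these estimates.
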